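# Bounded Conflicts in Prioritized Databases with Universal Constraints: Translations into Active Integrity Constraints and First-Order Repair Checking

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks which universal constraints admit a fixed, data-independent description of their Pareto-optimal repairs. A description by active integrity constraints (AICs) is known for denial constraints. We consider finite sets of AICs that read the original database and the priority relation, and that update only the database relations. Our first result is that such a set exists, under the founded, grounded or justified semantics, if and only if the conflicts of the constraints have bounded size. Otherwise, the number of conflicts can be exponential in the number of constants. We next prove that, for constraints without inequalities, the same condition holds if and only if Pareto-optimal repair checking is first-order definable. Finally, we show that this last equivalence fails if inequalities are allowed or if priorities are removed.

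## 1 Introduction

A database that violates its integrity constraints can still be queried by reasoning over its *repairs*, the consistent databases closest to it (Arenas, Bertossi, and Chomicki 1999). Under denial constraints, repairs only delete facts. Under *universal constraints* they may also add facts, and reasoning becomes harder (Staworko and Chomicki 2010).

Two frameworks let a user say which repairs are preferred. In a *prioritized database*, a relation on conflicting facts determines Pareto-, globally- and completion-optimal repairs (Staworko, Chomicki, and Marcinkowski 2012). An *active integrity constraint* (AIC) instead lists the updates that may be used to fix a violation (Flesca, Greco, and Zumpano 2004).

Bienvenu and Bourgaux (2023) extended priorities to universal constraints and connected the two frameworks. Their central notion is that of a *conflict*, a minimal set of present and absent facts that forces a violation. They translated each prioritized database into ground AICs, one per conflict, whose founded, grounded and justified repairs are the Pareto-optimal ones. For denial constraints, they also gave a translation that does not depend on the data. Separately, they observed that conflicts can be arbitrarily large, that a bound on their size lowers the complexity of reasoning, and that the existence of a bound is undecidable.

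We ask for which universal constraints a fixed set of rules, or a fixed query, can single out the optimal repairs. To our knowledge, this question has not been considered. Large conflicts defeat the known construction, but it is not clear that they defeat every construction. Rules can trigger one another, and a query that checks a repair is handed a consistent database, which may reveal a great deal about the conflicts.

Our first contribution is a complete answer for AICs that update only the database relations: a data-independent translation exists exactly when conflicts are bounded. The lower bound holds even if the rules depend arbitrarily on the database, provided that each rule inspects a bounded number of priorities. We also show that unbounded conflicts always make the translation with one rule per conflict exponentially large.

Our second contribution concerns queries. For constraints without inequalities, Pareto-optimal repair checking is first-order (FO) definable exactly when conflicts are bounded. Earlier work gives sufficient conditions for FO repair checking, for deletion repairs without priorities (Marconi and Rosati 2024). Equivalences between boundedness and FO definability are known for Datalog (Ajtai and Gurevich 1994) and for constraint satisfaction (Atserias 2008; Rossman 2008). They do not directly cover our setting, where the formula receives a model of the constraints as advice and need only be correct on legal priority relations. We deal with both difficulties by a blow-up construction and Rossman's (2025) equi-rank preservation theorem.

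Our third contribution is a pair of examples that delimit this result. For the axioms of strict partial orders, repair checking is FO without priorities and NL-hard with them. With inequalities, conflicts can be unbounded although Pareto-optimal repair checking is FO.

Table 1 summarizes the results. Full proofs are in the appendix.

| | Bounded conflicts | Unbounded, no inequalities | Unbounded, with inequalities |
|---|---|---|---|
| Worst-case number of conflicts | polynomial | exponential | exponential |
| Translation into AICs (Definition 3) | yes | no | no |
| Pareto-optimal repair checking is FO | yes | no | possible |

*Table 1: Properties of a fixed set of universal constraints. Growth is measured in the number of constants.*

## 2 Preliminaries

We follow Bienvenu and Bourgaux (2023), and refer to their results by the numbering of the long version.

**Databases and constraints.** Fix a finite schema $\mathbf S$ of predicates of positive arity. A *database* $\mathcal D$ is a finite set of facts, and $\mathsf{dom}(\mathcal D)$ is its set of constants. A *universal constraint* has the form $\forall\vec x(\ell_1\wedge\dots\wedge\ell_m\wedge\varepsilon\to\bot)$. Here the $\ell_i$ are atoms or negated atoms, at least one of them positive, and $\varepsilon$ is a conjunction of inequalities. Constraints are *safe*: every variable, and every constant of a negated atom, occurs in a positive atom. We often move negated atoms to the head.

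Throughout, $\mathcal C$ is a finite nonempty set of universal constraints and $\mathsf{const}(\mathcal C)$ is its set of constants. We write $w$ for the largest number of relational atoms in a constraint, and $t$ for the largest number of terms. A database is *consistent* if it satisfies $\mathcal C$.

**Repairs and conflicts.** The set $\mathit{Lits}_{\mathcal D}$ of *literals of $\mathcal D$* contains the facts of $\mathcal D$ and the negations of all other facts over $\mathsf{dom}(\mathcal D)$. A database $\mathcal B$ *preserves* the literals of $\mathcal D$ that it makes true and *changes* the others. The preserved ones form the set $\mathit{Int}(\mathcal B)$. A *candidate repair* is a database over $\mathsf{dom}(\mathcal D)$. A *$\Delta$-repair* is a consistent candidate repair whose set of changed literals is minimal under inclusion.

A set of ground literals is *satisfiable* if it holds in some consistent database. A *conflict of $\mathcal D$* is a minimal unsatisfiable subset of $\mathit{Lits}_{\mathcal D}$, and a *conflict* is a conflict of some database. A candidate repair $\mathcal R$ is a $\Delta$-repair iff $\mathit{Int}(\mathcal R)$ is a maximal subset of $\mathit{Lits}_{\mathcal D}$ containing no conflict (Bienvenu and Bourgaux 2023, Proposition 2).

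**Optimal repairs.** A *priority relation* $\succ$ for $\mathcal D$ is an acyclic relation that relates only literals occurring together in a conflict of $\mathcal D$. A *completion* of $\succ$ is a priority relation that extends $\succ$ and orients every such pair.

Let $\mathcal R$ be a $\Delta$-repair and $\mathcal B$ a consistent database. Call the literals in $\mathit{Int}(\mathcal B)\setminus\mathit{Int}(\mathcal R)$ *gained* and those in $\mathit{Int}(\mathcal R)\setminus\mathit{Int}(\mathcal B)$ *lost*.

- $\mathcal B$ is a *Pareto improvement* of $\mathcal R$ if some gained literal has priority over every lost one.
- $\mathcal B$ is a *global improvement* of $\mathcal R$ if $\mathit{Int}(\mathcal B)\ne\mathit{Int}(\mathcal R)$ and, for every lost literal, some gained literal has priority over it.

The repair $\mathcal R$ is *Pareto-optimal* (P) or *globally-optimal* (G) if it has no improvement of the corresponding kind. It is *completion-optimal* (C) if it is globally-optimal for some completion. C-optimality implies G-optimality, which implies P-optimality.

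**Encoding priorities.** We add a predicate $P^o$ for each $P\in\mathbf S$, and a predicate $\mathit{Pref}_{P,Q}$ for each pair $P,Q\in\mathbf S$. If $\lambda$ and $\mu$ are literals on the atoms $P(\vec c)$ and $Q(\vec d)$, then $[\lambda\succ\mu]$ denotes the atom $\mathit{Pref}_{P,Q}(\vec c,\vec d)$. We put
$$\mathit{enc}(\mathcal D,\succ)=\{P^o(\vec c)\mid P(\vec c)\in\mathcal D\}\cup\{[\lambda\succ\mu]\mid\lambda\succ\mu\}.$$
The copy of $\mathcal D$ records the signs of the literals being ranked.

## 3 Bounded Conflicts

In this section, we study how conflicts grow and how they interact with priorities.

### 3.1 Size and Number of Conflicts

**Definition 1.** $\mathcal C$ has *bounded conflicts* if there is a $k$ such that every conflict has at most $k$ literals.

**Example 1.** Take $\mathit{Treated}(x)\to\mathit{Tested}(x)$ and $\mathit{Tested}(x)\wedge\mathit{Declined}(x)\to\bot$. All conflicts have two literals, including the implicit ones $\{\mathit{Treated}(a),\mathit{Declined}(a)\}$. By contrast, under $A(x)\wedge\mathit{Link}(x,y)\to A(y)$, every simple path from $a$ to $b\neq a$ forms a conflict together with $A(a)$ and $\neg A(b)$.

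The *pattern* of a conflict is obtained by replacing its constants outside $\mathsf{const}(\mathcal C)$ by distinct variables, and adding inequalities that separate these variables from each other and from $\mathsf{const}(\mathcal C)$. The conflicts are exactly the instances of the patterns. Thus $\mathcal C$ has bounded conflicts iff it has finitely many patterns up to renaming.

The *span* of a conflict is its number of constants. Spans cannot have large gaps.

**Lemma 1.** *Let $k\ge t$. If some conflict has span greater than $k$, then some conflict has span greater than $k$ and at most $2k$.*

This yields a dichotomy for the number of conflicts.

**Theorem 1.** *If $\mathcal C$ has bounded conflicts, then its patterns can be computed from $\mathcal C$, and the conflicts of a database can be listed in polynomial time in data complexity. Otherwise, for every $n\ge4t$, some database with at most $n$ constants has at least $2^{\lfloor n/4\rfloor-|\mathsf{const}(\mathcal C)|}$ conflicts.*

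### 3.2 Conflicts and Optimal Repairs

Let $\mathcal R$ be a candidate repair that changes $\lambda$. We say that $\lambda$ is *blocked* if some conflict $\mathcal E$ of $\mathcal D$ contains $\lambda$, satisfies $\mathcal E\setminus\{\lambda\}\subseteq\mathit{Int}(\mathcal R)$, and contains no $\mu$ with $\lambda\succ\mu$. The next lemma is implicit in the proof of Proposition 7 of Bienvenu and Bourgaux (2023).

**Lemma 2.** *A candidate repair is a Pareto-optimal $\Delta$-repair iff it is consistent and every literal that it changes is blocked.*

All our lower bounds use databases that a single deletion can repair.

**Definition 2.** A pair $(\mathcal D,\alpha)$ with $\alpha\in\mathcal D$ is *critical* if $\mathcal D$ is inconsistent and $\mathcal D\setminus\{\alpha\}$ is consistent. We then let $N(\mathcal D)$ be the set of literals other than $\alpha$ that occur in conflicts of $\mathcal D$. For $Z\subseteq N(\mathcal D)$, we let ${\succ_Z}=\{\alpha\}\times Z$.

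Every conflict of such a database contains $\alpha$, so $\succ_Z$ is a priority relation. Moreover, $\mathcal D\setminus\{\alpha\}$ is the only $\Delta$-repair that omits $\alpha$.

**Lemma 3.**

1. *Every conflict $\mathcal E$ contains a positive literal $\alpha$ and is a conflict of some $\mathcal D$ such that $(\mathcal D,\alpha)$ is critical and $\mathcal D$ has the same constants as $\mathcal E$.*
2. *Let $(\mathcal D,\alpha)$ be critical, $Z\subseteq N(\mathcal D)$ and $X\in\{P,G,C\}$. Then $\mathcal D\setminus\{\alpha\}$ is $X$-optimal for $\succ_Z$ iff some conflict of $\mathcal D$ is disjoint from $Z$.*

## 4 Links with Active Integrity Constraints

We now determine when priorities can be expressed by a fixed set of AICs.

### 4.1 Preliminaries on Active Integrity Constraints

For an atom $\beta$, let $\mathit{fix}(\beta)=-\beta$ (delete) and $\mathit{fix}(\neg\beta)=+\beta$ (insert). An *AIC* consists of the body of a universal constraint and a nonempty set of *actions* $\mathit{fix}(\ell)$, for literals $\ell$ of that body. The remaining literals are *non-updatable*. A database *violates* a ground AIC if it makes the body true. We discard ground instances whose body contains complementary literals.

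Write $\mathcal B\circ\mathcal U$ for the result of applying a non-contradictory set $\mathcal U$ of actions to $\mathcal B$. An *r-update* of $\mathcal B$ for a set $\eta$ of AICs is a minimal $\mathcal U$ with $\mathcal B\circ\mathcal U\models\eta$. Below, a *rule* is a ground instance of a member of $\eta$. An r-update $\mathcal U$ is:

- *founded* if each $A\in\mathcal U$ is an action of a rule violated by $\mathcal B\circ(\mathcal U\setminus\{A\})$ (Caroprese et al. 2006);
- *grounded* if, for each $\mathcal V\subsetneq\mathcal U$, the database $\mathcal B\circ\mathcal V$ violates a rule with an action in $\mathcal U\setminus\mathcal V$ (Cruz-Filipe 2016);
- *justified* if $\mathit{ne}\cup\mathcal U$ is a minimal closed superset of $\mathit{ne}$ (Caroprese and Truszczyński 2011).

In the last item, $\mathit{ne}$ is the set of actions that affect neither $\mathcal B$ nor $\mathcal B\circ\mathcal U$. A set of actions is *closed* if it contains an action of every rule all of whose non-updatable literals it makes true. The databases $\mathcal B\circ\mathcal U$ are called founded, grounded and justified *repairs*, respectively. Grounded and justified r-updates are founded, as shown in the papers just cited.

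We also use the following criterion, which comes from the proof of Proposition 9 of Bienvenu and Bourgaux (2023).

**Lemma 4.** *Let $\mathcal U$ be an r-update of $\mathcal B$. If each $A\in\mathcal U$ is an action of a rule violated by both $\mathcal B$ and $\mathcal B\circ(\mathcal U\setminus\{A\})$, then $\mathcal U$ is founded, grounded and justified.*

### 4.2 From Bounded Conflicts to AICs

**Definition 3.** Fix one of the three semantics. A set $\eta$ of AICs is *correct for $\mathcal D$* if:

- its actions concern only predicates of $\mathbf S$; and
- for every priority relation $\succ$ for $\mathcal D$, the repairs of $\mathcal D\cup\mathit{enc}(\mathcal D,\succ)$ under that semantics are exactly the databases $\mathcal R\cup\mathit{enc}(\mathcal D,\succ)$ with $\mathcal R$ Pareto-optimal.

A *translation* of $\mathcal C$ is a finite set of AICs that is correct for every database.

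We do not require the constraints underlying $\eta$ to be equivalent to $\mathcal C$. A translation may therefore reject a non-optimal repair by declaring it inconsistent.

Suppose that $\mathcal C$ has bounded conflicts. For each pattern $\ell_1\wedge\dots\wedge\ell_m\wedge\varepsilon$ and each $i\le m$, let $\eta_{\mathcal C}$ contain
$$\bigwedge_{j}(\ell_j\wedge\ell_j^o)\ \wedge\ \varepsilon\ \wedge\ \bigwedge_{j\ne i}\neg[\ell_i\succ\ell_j]\ \to\ \{\mathit{fix}(\ell_i)\},$$
where $\ell_j^o$ is $\ell_j$ with its predicate $P$ replaced by $P^o$. This extends the construction for denial constraints of Bienvenu and Bourgaux (2023, Proposition 8). The copy literals ensure that a rule applies only to conflicts of the original database.

**Proposition 1.** *If $\mathcal C$ has bounded conflicts, then $\eta_{\mathcal C}$ is a translation of $\mathcal C$ under all three semantics.*

### 4.3 From AICs to Bounded Conflicts

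We prove the converse for a much more liberal notion of translation.

**Definition 4.** A *$b$-local translation* of $\mathcal C$ assigns to each database $\mathcal D$ a finite set $\eta_{\mathcal D}$ of ground AICs, not necessarily safe, that is correct for $\mathcal D$ and has at most $b$ $\mathit{Pref}$-literals in each body.

Grounding a translation gives a $b$-local translation for some $b$. A local translation may also use any information about $\mathcal D$, including its list of conflicts, and any number of rules.

**Theorem 2.** *If $\mathcal C$ has a $b$-local translation under one of the three semantics, then every conflict has at most $1+b+w^b$ literals.*

*Proof sketch.* Place a conflict $\mathcal E$ in a critical pair $(\mathcal D,\alpha)$, and give $\alpha$ priority over $N(\mathcal D)\setminus\mathcal E$. Deleting $\alpha$ is then optimal, so some rule supports the deletion. This rule overlooks all but $b$ literals of $\mathcal E\setminus\{\alpha\}$. If we also give $\alpha$ priority over an overlooked literal $\mu$, the deletion remains supported but is no longer optimal. A second rule must therefore reject the resulting database. From that rule we extract a $\Delta$-repair that changes at most $b$ literals, with $\mu$ the only one in $\mathcal E$. There are at most $w^b$ repairs this close to $\mathcal D$. ∎

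The exponential term cannot be avoided.

**Proposition 2.** *For every $d\ge1$, some set of constraints with $w=3$ has both a conflict of size $2^d+1$ and a $2d$-local translation under all three semantics.*

Theorems 1 and 2 and Proposition 1 together give our first characterization.

**Theorem 3.** *For every finite set $\mathcal C$ of universal constraints and each of the founded, grounded and justified semantics, the following are equivalent:*

1. *$\mathcal C$ has bounded conflicts;*
2. *the number of conflicts of $\mathcal D$ is polynomially bounded in $|\mathcal D|$;*
3. *$\mathcal C$ has a translation;*
4. *$\mathcal C$ has a $b$-local translation for some $b$.*

*When these conditions hold, a translation can be computed from $\mathcal C$.*

## 5 First-Order Repair Checking

We now replace rules by arbitrary FO formulas, with quantifiers ranging over $\mathsf{dom}(\mathcal D)$.

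### 5.1 Constraints without Inequalities

**Definition 5.** Let $X\in\{P,G,C\}$.

- *$X$-repair checking is FO* if there is a sentence that holds in $\mathcal R\cup\mathit{enc}(\mathcal D,\succ)$ exactly when $\mathcal R$ is an $X$-optimal $\Delta$-repair.
- *Atomic $X$-CQA is FO* if, for each predicate $Q$, there is a formula $\psi_Q(\vec x)$ such that $\mathit{enc}(\mathcal D,\succ)\models\psi_Q(\vec c)$ exactly when $Q(\vec c)$ belongs to every $X$-optimal $\Delta$-repair.

These equivalences are required only when $\succ$ is a priority relation for $\mathcal D$ and $\mathcal R$ is a candidate repair.

With finitely many patterns, the condition of Lemma 2 is FO. Thus bounded conflicts imply that P-repair checking is FO, with or without inequalities. Our main result on queries is a converse.

**Theorem 4.** *Let $\mathcal C$ contain no inequalities and let $X\in\{P,G,C\}$. If $X$-repair checking is FO, or if atomic $X$-CQA is FO, then $\mathcal C$ has bounded conflicts.*

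*Proof sketch.* Place a conflict $\mathcal E$ in a critical pair and replace each constant, apart from a bounded number, by many indistinguishable copies. The priority relation can then select any set of copies of literals of $\mathcal E$, and the assumed formula decides whether the selected set is satisfiable. This defines a class of finite structures that is closed under homomorphisms.

The signature of this class grows with $\mathcal E$, because it absorbs the consistent database given to the formula. The quantifier rank of its definition does not grow. The equi-rank preservation theorem therefore gives an unsatisfiable set of literals, described by a formula of bounded rank, that maps into $\mathcal E$. Back over the original schema, that set can be taken of bounded size. By minimality, its image is all of $\mathcal E$. ∎

**Corollary 1.** *For constraints without inequalities, P-repair checking is FO iff the conditions of Theorem 3 hold.*

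Bienvenu and Bourgaux (2023, Theorem 5) derive the undecidability of bounded conflicts from that of Datalog boundedness (Gaifman et al. 1993). Their reduction produces only Datalog rules without inequalities, so we also obtain the following.

**Corollary 2.** *It is undecidable whether $\mathcal C$ has a translation, and whether P-repair checking for $\mathcal C$ is FO, even for full tuple-generating dependencies.*

### 5.2 The Role of Priorities and Inequalities

Without priorities, large conflicts can be invisible to repair checking. Let $\mathcal C_{po}$ consist of $T(x,y)\wedge T(y,z)\to T(x,z)$ and $T(x,x)\to\bot$. Every simple cycle is a conflict.

**Proposition 3.** *For $\mathcal C_{po}$, $\Delta$-repair checking is FO, whereas $X$-repair checking is NL-hard for each $X\in\{P,G,C\}$.*

The restriction on inequalities is also needed. Our example combines an order with a successor relation, in the manner of Tait (1959). Let $\mathcal C_{\neq}$ consist of
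$$S(x,y)\wedge S(x,z)\wedge y\ne z\to\bot,\qquad S(x,z)\wedge S(y,z)\wedge x\ne y\to\bot,$$
$$S(x,y)\to T(x,y),\qquad T(x,y)\wedge T(y,x)\to\bot,$$
and four constraints stating that, whenever $S(x,y)$ holds and $z\notin\{x,y\}$,
$$T(x,z)\leftrightarrow T(y,z)\qquad\text{and}\qquad T(z,x)\leftrightarrow T(z,y).$$

**Proposition 4.** *$\mathcal C_{\neq}$ has unbounded conflicts, and P-repair checking for $\mathcal C_{\neq}$ is FO.*

By Theorem 3, $\mathcal C_{\neq}$ has no translation. With inequalities, a fixed query can thus recognize optimal repairs that no translation produces.

## 6 Conclusion and Future Work

Bounded conflicts were introduced as a sufficient condition for lower complexity. We showed that they are also necessary for having polynomially many conflicts and for a data-independent translation into AICs in the sense of Definition 3. In the absence of inequalities, they are necessary for FO checking of optimal repairs as well.

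Several questions remain. Our lower bound for AICs does not cover rules that update auxiliary relations, nor rule sets that are built from the priority relation. It would also be interesting to strengthen Theorem 4 to L-hardness. Such a dichotomy is known for constraint satisfaction over first-order expansions of finitely bounded homogeneous model-complete cores (Dorochko and Wrona 2026), but the models of universal constraints need not have the amalgamation property available there.

## A Proofs for Section 3

We begin with some consequences of safety.

**Lemma 5.**

1. *The restriction of a consistent database to any set of constants is consistent. Hence every satisfiable subset of $\mathit{Lits}_{\mathcal D}$ holds in a consistent candidate repair.*
2. *Let $\mathcal E$ be a finite minimal unsatisfiable set without complementary literals. Then $\mathcal E$ has a positive literal, and each of its constants occurs in a positive literal. Hence $\mathcal E$ is a conflict of its positive part.*
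3. *Permutations of the constants that fix $\mathsf{const}(\mathcal C)$ pointwise map conflicts to conflicts.*

*Proof.* (1) By safety, a violation in the restriction involves only the retained constants, so it is a violation in the original database.

(2) Let $V$ be the set of constants in positive literals of $\mathcal E$. Suppose that some literal of $\mathcal E$ uses another constant. By minimality, the literals of $\mathcal E$ over $V$ hold in a consistent database. Its restriction to $V$ is consistent and satisfies all of $\mathcal E$, a contradiction. Also $\mathcal E\neq\emptyset$, since the empty database is consistent. So $V\ne\emptyset$.

(3) Such permutations preserve consistency. ∎

**Proof of Lemma 1.** Let $\mathcal E$ be a conflict of span greater than $k$, and let $V$ be its set of constants. Call a set of literals over $V$ *clean* if it contains no complementary pair and no conflict of span at most $k$. The set $\mathcal E$ is clean. Extend it to a maximal clean set $L$.

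Suppose that $L$ contains $\beta$ or $\neg\beta$ for every fact $\beta$ over $V$. The positive part of $L$ then satisfies $\mathcal E$, so it violates a constraint. The literals of the violated instance form an unsatisfiable subset of $L$ with at most $t\le k$ constants. By Lemma 5(2), this subset contains a conflict, contradicting cleanness.

So there is a fact $\beta$ over $V$ with $\beta,\neg\beta\notin L$. By maximality, there are conflicts $\mathcal E_1\subseteq L\cup\{\beta\}$ and $\mathcal E_2\subseteq L\cup\{\neg\beta\}$ of span at most $k$. Their resolvent $(\mathcal E_1\setminus\{\beta\})\cup(\mathcal E_2\setminus\{\neg\beta\})$ is an unsatisfiable subset of $L$ with at most $2k$ constants. It contains a conflict, whose span exceeds $k$ because $L$ is clean. ∎

**Proof of Theorem 1.** Over a finite schema, sizes are bounded iff spans are bounded.

Suppose that they are. By Lemma 5(1), satisfiability of a finite set of literals is decidable. For $k=t,t+1,\dots$, list the patterns of span at most $2k$, and stop when none of them has span greater than $k$. This process stops, and by Lemma 1 the final list is complete. Instantiating the patterns over $\mathsf{dom}(\mathcal D)$ lists the conflicts of $\mathcal D$ in polynomial time.

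Otherwise, let $k=\lfloor n/4\rfloor$. Lemma 1 gives a conflict $\mathcal E$ of span greater than $k$ and at most $2k$. Give each constant of $\mathcal E$ outside $\mathsf{const}(\mathcal C)$ a fresh twin. Let $\mathcal D$ contain all facts that become positive literals of $\mathcal E$ when twins are identified. Then $\mathcal D$ has at most $4k\le n$ constants. Choosing one constant from each pair gives a renamed copy of $\mathcal E$ inside $\mathit{Lits}_{\mathcal D}$, and different choices give different conflicts. There are at least $2^{k-|\mathsf{const}(\mathcal C)|}$ choices. ∎

**Proof of Lemma 2.** Let $\mathcal R$ be a consistent candidate repair. For a changed literal $\lambda$, put
$$L_\lambda=(\mathit{Int}(\mathcal R)\setminus\{\mu\mid\lambda\succ\mu\})\cup\{\lambda\}.$$
Any conflict in $L_\lambda$ contains $\lambda$, so $\lambda$ is blocked iff $L_\lambda$ is unsatisfiable.

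If $\mathcal R$ is a $\Delta$-repair and some $L_\lambda$ is satisfiable, then a consistent database satisfying $L_\lambda$ is a Pareto improvement.

Conversely, suppose that every changed literal is blocked, and let $\mathcal B$ be a consistent database that gains $\lambda$. Then $\mathcal B$ loses a literal $\mu$ of the conflict blocking $\lambda$, and $\lambda\not\succ\mu$. So $\mathcal B$ is neither strictly closer to $\mathcal D$ than $\mathcal R$ nor a Pareto improvement. ∎

**Proof of Lemma 3.** (1) By Lemma 5(2), $\mathcal E$ has a positive literal $\alpha$. Take a consistent database $\mathcal I$ satisfying $\mathcal E\setminus\{\alpha\}$, restricted to the constants of $\mathcal E$. Then $\alpha\notin\mathcal I$. The database $\mathcal D=\mathcal I\cup\{\alpha\}$ satisfies $\mathcal E$, so it is inconsistent. It has the same constants as $\mathcal E$ by Lemma 5(2).

(2) Let $\mathcal R=\mathcal D\setminus\{\alpha\}$. For $X=P$, the claim is Lemma 2. It remains to show that $\mathcal R$ is C-optimal if some conflict $\mathcal E$ avoids $Z$.

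Order $\mathit{Lits}_{\mathcal D}$ linearly, with $\mathcal E\setminus\{\alpha\}$ at the top, then $\alpha$, then the other literals. This order induces a completion of $\succ_Z$. A global improvement of $\mathcal R$ must gain a literal, and $\alpha$ is the only one available. Being consistent, it then loses a literal of $\mathcal E\setminus\{\alpha\}$. In the completion, $\alpha$ has no priority over that literal. So there is no global improvement. ∎

## B Proofs for Section 4

**Proof of Lemma 4.** Let $r_A$ be the rule given for $A$. Its body holds in $\mathcal B$, and $A$ is the only action of $\mathcal U$ that affects one of its atoms. Hence $\mathcal B\circ\mathcal V$ violates $r_A$ for every $\mathcal V\subseteq\mathcal U\setminus\{A\}$. This shows that $\mathcal U$ is founded and grounded.

The set $\mathit{ne}\cup\mathcal U$ is closed because $\mathcal B\circ\mathcal U\models\eta$. The set $\mathit{ne}$ makes all non-updatable literals of $r_A$ true, and $A$ is the only action of $r_A$ in $\mathit{ne}\cup\mathcal U$. Thus every closed set between $\mathit{ne}$ and $\mathit{ne}\cup\mathcal U$ contains every $A\in\mathcal U$. So $\mathcal U$ is justified. ∎

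Since grounded and justified r-updates are founded, we obtain the following under each of the three semantics:

> (∗) $\{A\}$ is an r-update of the required kind iff $\mathcal B\circ\{A\}\models\eta$ and $\mathcal B$ violates a rule with action $A$.

**Proof of Proposition 1.** The AICs of $\eta_{\mathcal C}$ are safe by Lemma 5(2). Fix $\mathcal D$ and $\succ$, and call a rule *live* if its copy literals and $\mathit{Pref}$-literals hold in $\mathit{enc}(\mathcal D,\succ)$. Live rules correspond to pairs $(\mathcal E,\lambda)$, where $\mathcal E$ is a conflict of $\mathcal D$ and $\lambda\in\mathcal E$ has priority over no member of $\mathcal E$. The rest of the body is $\mathcal E$, and the action is $\mathit{fix}(\lambda)$. By acyclicity, every conflict of $\mathcal D$ has a live rule.

A founded r-update contains only actions over $\mathbf S$. Let $\mathcal U$ be any set of such actions and put $\mathcal R=\mathcal D\circ\mathcal U$. Then $\mathcal R\cup\mathit{enc}(\mathcal D,\succ)$ satisfies $\eta_{\mathcal C}$ iff $\mathit{Int}(\mathcal R)$ contains no conflict. The r-updates over $\mathbf S$ therefore correspond to the $\Delta$-repairs.

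Such an r-update is founded iff every changed literal is blocked. By Lemma 2, this means that $\mathcal R$ is Pareto-optimal. In that case, the live rule of a blocking conflict meets the condition of Lemma 4, so $\mathcal U$ is also grounded and justified. Conversely, grounded and justified r-updates are founded. ∎

The next lemma is the standard bounded search tree argument.

**Lemma 6.** *At most $w^b$ of the $\Delta$-repairs of a database change $b$ literals or fewer.*

*Proof.* Build a tree of depth at most $b$ with root $\mathcal D$. Consistent databases are leaves. At an inconsistent database $\mathcal B$ of depth less than $b$, choose a violated ground constraint. Create one child for each of its at most $w$ atoms, by flipping that atom in $\mathcal B$. The tree has at most $w^b$ leaves.

Let $\mathcal R$ be a $\Delta$-repair with at most $b$ changes. Suppose that the changes of a node $\mathcal B$ form a proper subset of those of $\mathcal R$. Then $\mathcal B$ is inconsistent, and it differs from $\mathcal R$ on an atom of the chosen constraint. Flipping that atom adds one more of the changes of $\mathcal R$. Starting from the root, we reach $\mathcal R$ within $b$ steps, so $\mathcal R$ is a leaf. ∎

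**Proof of Theorem 2.** Let $\mathcal E$ be a conflict and take $(\mathcal D,\alpha)$ from Lemma 3(1). Put $\mathcal R=\mathcal D\setminus\{\alpha\}$ and $Z=N(\mathcal D)\setminus\mathcal E$. For $Y\subseteq N(\mathcal D)$, abbreviate $\mathit{enc}(\mathcal D,\succ_Y)$ by $e(Y)$.

By Lemma 3(2), $\mathcal R$ is Pareto-optimal for $\succ_Z$. By (∗), the database $\mathcal D\cup e(Z)$ violates a rule $r\in\eta_{\mathcal D}$ with action $-\alpha$. Let $F$ be the set of literals $\mu\in\mathcal E\setminus\{\alpha\}$ such that $[\alpha\succ\mu]$ does not occur in $r$. Then $|\mathcal E|\le1+b+|F|$.

Fix $\mu\in F$. A conflict of $\mathcal D$ that avoids $Z$ is contained in $\mathcal E$, and so equals $\mathcal E$. Hence $Z\cup\{\mu\}$ meets every conflict, and $\mathcal R$ is not optimal for $\succ_{Z\cup\{\mu\}}$. Yet $\mathcal D\cup e(Z\cup\{\mu\})$ still violates $r$. By (∗), the database $\mathcal R\cup e(Z\cup\{\mu\})$ must violate some rule $r_\mu\in\eta_{\mathcal D}$.

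Let $Z_\mu$ be the set of literals $\nu$ of $\mathcal D$ such that $[\alpha\succ\nu]$ occurs positively in $r_\mu$. Then $Z_\mu\subseteq Z\cup\{\mu\}$ and $|Z_\mu|\le b$. Passing from $e(Z\cup\{\mu\})$ to $e(Z_\mu)$ keeps the positive literals of $r_\mu$ true and cannot falsify a negative one. So $\mathcal R\cup e(Z_\mu)$ violates $r_\mu$, and by correctness $\mathcal R$ is not optimal for $\succ_{Z_\mu}$.

By Lemma 3(2), $Z_\mu$ meets every conflict of $\mathcal D$. Thus $\mathit{Lits}_{\mathcal D}\setminus Z_\mu$ is satisfiable, and some $\Delta$-repair $\mathcal R_\mu$ changes only literals of $Z_\mu$. It must change a literal of $\mathcal E$, and $Z_\mu\cap\mathcal E\subseteq\{\mu\}$. So $\mu$ is the only literal of $\mathcal E$ that it changes.

The repairs $\mathcal R_\mu$, for $\mu\in F$, are therefore pairwise distinct, and each makes at most $b$ changes. Lemma 6 gives $|F|\le w^b$. ∎

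**Proof of Proposition 2.** Take a constant $c$, and a unary predicate $L_u$ for each node $u$ of the complete binary tree of depth $d$. For each inner node $u$, with children $u0$ and $u1$, include the constraint $L_u(c)\to L_{u0}(c)\vee L_{u1}(c)$. The fact for the root, together with the negated facts for all leaves, is a conflict of size $2^d+1$.

*Claim.* Let $\mathcal R$ and $\mathcal B$ be consistent, and let $\lambda$ be true in $\mathcal B$ and false in $\mathcal R$. Then $\mathcal R$ can be turned into a consistent database satisfying $\lambda$ by flipping at most $2d+1$ facts on which $\mathcal R$ and $\mathcal B$ differ.

Facts on other constants are unconstrained, so we identify databases with sets of nodes. If $\lambda=L_u(c)$, add a path of $\mathcal B$ from $u$ down to a leaf. If $\lambda=\neg L_u(c)$, delete $u$ and its successive ancestors for as long as they lie in $\mathcal R\setminus\mathcal B$. If this stops at a node $v\in\mathcal R\cap\mathcal B$, add a path of $\mathcal B$ from $v$ down to a leaf. In both cases, every inner node of the result has a child in the result. This proves the claim.

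Let $\eta_{\mathcal D}$ contain two kinds of rules.

- For each conflict $\mathcal E$ of $\mathcal D$, a rule with body $\mathcal E$ and all possible actions.
- A *veto* for each $\Delta$-repair $\mathcal R$, each literal $\lambda$ that it changes, and each $Z\subseteq\mathit{Int}(\mathcal R)$ such that $|Z|\le2d$ and $(\mathit{Int}(\mathcal R)\setminus Z)\cup\{\lambda\}$ is satisfiable. Its body consists of the complements of all literals changed by $\mathcal R$ and the atoms $[\lambda\succ\mu]$ for $\mu\in Z$. Its action restores $\lambda$.

By the claim, a $\Delta$-repair is not Pareto-optimal iff it has a veto whose $\mathit{Pref}$-atoms all hold. Hence $\mathcal B\cup\mathit{enc}(\mathcal D,\succ)$ satisfies $\eta_{\mathcal D}$ iff $\mathit{Int}(\mathcal B)$ is contained in $\mathit{Int}(\mathcal R)$ for some $\Delta$-repair $\mathcal R$, but not for any non-optimal one.

The r-updates over $\mathbf S$ therefore yield exactly the Pareto-optimal repairs. Each of their actions meets the condition of Lemma 4 through a rule of the first kind. All other r-updates are unfounded. ∎

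## C Proofs for Section 5

### C.1 Proofs for Section 5.1

We use the following published result. What matters for us is that its bound does not depend on the signature.

**Equi-rank preservation theorem** (Rossman 2025). *If an FO sentence of quantifier rank $r$ over a finite relational signature is preserved under homomorphisms on finite structures, then it is equivalent on finite structures to an existential-positive sentence of quantifier rank at most $r$.*

The absence of inequalities is used only through the next lemma.

**Lemma 7.** *Let $\mathcal C$ contain no inequalities. Let $\pi$ map a finite set $W$ of constants to constants, fixing each member of $W\cap\mathsf{const}(\mathcal C)$.*

1. *If $\mathcal I$ is consistent, so is the set $\pi^{-1}(\mathcal I)$ of facts over $W$ whose image lies in $\mathcal I$.*
2. *If a set $L$ of literals over $W$ is unsatisfiable, so is $\pi(L)$.*

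*Proof.* By safety, a violation in $\pi^{-1}(\mathcal I)$ involves only constants of $W$. Its image under $\pi$ is a violation in $\mathcal I$, which proves (1). For (2), if $\mathcal I$ satisfies $\pi(L)$, then $\pi^{-1}(\mathcal I)$ satisfies $L$. ∎

**Proof of Theorem 4.** Either hypothesis gives, for each predicate $Q$, a formula $\theta_Q(\vec x)$ with the following property. For every critical pair $(\mathcal D,Q(\vec c))$ and every $Z\subseteq N(\mathcal D)$,
$$\mathit{enc}(\mathcal D,\succ_Z)\models\theta_Q(\vec c)\iff\text{some conflict of }\mathcal D\text{ avoids }Z.\tag{1}$$
For repair checking, take the given sentence and replace each atom over $\mathbf S$ by its definition in $\mathcal D\setminus\{Q(\vec x)\}$, using the copy predicates. For CQA, take $\neg\psi_Q$, since $\mathcal D\setminus\{Q(\vec c)\}$ is the only $\Delta$-repair that omits $Q(\vec c)$. In both cases (1) follows from Lemma 3(2). Let $r\geq1$ bound the quantifier ranks of the $\theta_Q$.

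Fix a conflict $\mathcal E$, and take $(\mathcal D,\alpha)$ from Lemma 3(1), with $\alpha=Q(\vec c)$. Let $K$ contain the constants of $\mathcal E$ that occur in $\alpha$, $\mathcal C$ or $\theta_Q$. Let $V$ contain the other constants of $\mathcal E$. The size of $K$ is bounded independently of $\mathcal E$, so we may assume $V\neq\emptyset$. Write $\mathcal E_K$ for the set of literals of $\mathcal E$ over $K$. It contains $\alpha$.

*Step 1: blowing up the database.* Blow-ups indexed by the elements of a fixed structure are also used by Rossman (2017).

For a finite nonempty set $M$, regard the pairs in $V\times M$ as fresh constants. Let $\pi$ fix $K$ and send $(v,m)$ to $v$. Put $\mathcal D_M=\pi^{-1}(\mathcal D)$. Its domain is $K\cup(V\times M)$, and its literals are those whose image is a literal of $\mathcal D$.

The only preimage of $\alpha$ is $\alpha$ itself, so $\mathcal D_M\setminus\{\alpha\}$ is consistent by Lemma 7(1). The database $\mathcal D_M$ satisfies a renamed copy of $\mathcal E$, so it is inconsistent. Thus $(\mathcal D_M,\alpha)$ is critical.

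To build legal priority relations, we need to control $N(\mathcal D_M)$. The *shape* of a literal $\mu$ of $\mathcal D_M$ consists of $\pi(\mu)$ and the equalities among the arguments of $\mu$. There are finitely many shapes, independently of $M$. Two literals of the same shape are related by a permutation that preserves each fibre of $\pi$. Such a permutation preserves $\mathcal D_M$, $\alpha$ and the set of conflicts. So membership in $N(\mathcal D_M)$ depends only on the shape and on $|M|$.

If $M\subseteq M'$, every conflict of $\mathcal D_M$ is a conflict of $\mathcal D_{M'}$. The set of shapes occurring in $N(\mathcal D_M)$ thus increases with $|M|$ and eventually stabilizes, at a set $\Sigma$. Fix a finite set $M_0$ so large that, for all $M\supseteq M_0$,
$$N(\mathcal D_M)=\{\mu\in\mathit{Lits}_{\mathcal D_M}\mid\text{the shape of }\mu\text{ is in }\Sigma\}.\tag{2}$$

*Step 2: a class closed under homomorphisms.* For each $\mu\in\mathcal E\setminus\mathcal E_K$, list the constants of $\mu$ that lie in $V$ as $v_1,\dots,v_m$, without repetition, and introduce an $m$-ary symbol $L_\mu$. Let $\sigma$ be the resulting signature. Write $\mu[a_1,\dots,a_m]$ for the literal obtained from $\mu$ by replacing each $v_i$ with $(v_i,a_i)$. For a finite $\sigma$-structure $\mathfrak A$ with universe $A$, put
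$$\Lambda(\mathfrak A)=\mathcal E_K\cup\{\mu[\vec a]\mid\mu\in\mathcal E\setminus\mathcal E_K,\ \vec a\in L_\mu^{\mathfrak A}\}.$$
Let $\mathcal K$ be the class of structures $\mathfrak A$ for which $\Lambda(\mathfrak A)$ is unsatisfiable.

A homomorphism $g:\mathfrak A\to\mathfrak A'$ induces the map $(v,a)\mapsto(v,g(a))$, which sends $\Lambda(\mathfrak A)$ into $\Lambda(\mathfrak A')$. By Lemma 7(2), $\mathcal K$ is closed under homomorphisms.

Let $\mathfrak G$ have universe $V$, with each $L_\mu$ holding only of its tuple $(v_1,\dots,v_m)$. Then $\Lambda(\mathfrak G)$ is a renamed copy of $\mathcal E$, so $\mathfrak G\in\mathcal K$.

*Step 3: $\mathcal K$ is definable with quantifier rank at most $r$.* Given $\mathfrak A$, let $M$ be the disjoint union of $A$ and $M_0$. Then $\Lambda(\mathfrak A)\subseteq\mathit{Lits}_{\mathcal D_M}$. Put $Z=N(\mathcal D_M)\setminus\Lambda(\mathfrak A)$. A conflict of $\mathcal D_M$ avoids $Z$ iff it is contained in $\Lambda(\mathfrak A)$. By (1),
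$$\mathfrak A\in\mathcal K\iff\mathit{enc}(\mathcal D_M,\succ_Z)\models\theta_Q(\vec c).$$

We rewrite the right-hand side as a $\sigma$-sentence. The set $H=K\cup(V\times M_0)$ is finite and does not depend on $\mathfrak A$. Working from the outside in, replace each subformula $\exists x\,\chi(x)$ by
$$\bigvee_{h\in H}\chi(h)\ \vee\ \bigvee_{v\in V}\exists x\,\chi((v,x)),$$
where the new quantifiers range over $A$. Treat universal quantifiers dually. This does not increase the quantifier rank.

Atoms that mention a constant of $\theta_Q$ outside $\mathcal E$ have fixed truth values. In every other atom, each argument is now a member of $H$ or a pair $(v,x)$, so its image under $\pi$ is known. These atoms have quantifier-free translations:

- The truth value of a copy atom depends only on the images of its arguments.
- An equality $(v,x)=(v,y)$ becomes $x=y$. All other equalities have fixed truth values.
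- An atom $[\lambda\succ\mu]$ holds iff $\lambda=\alpha$, the shape of $\mu$ is in $\Sigma$, and $\mu\notin\Lambda(\mathfrak A)$, by (2). The first condition has a fixed truth value, and the second is a Boolean combination of equalities.
- Finally, $\mu\in\Lambda(\mathfrak A)$ holds iff either $\mu\in\mathcal E_K$, or all of the following hold: $\pi(\mu)\in\mathcal E\setminus\mathcal E_K$; no argument lies in $V\times M_0$; arguments with the same image are equal; and $L_{\pi(\mu)}$ holds of the corresponding second components.

So $\mathcal K$ is defined by a $\sigma$-sentence of quantifier rank at most $r$.

*Step 4: bounding $\mathcal E$.* By the equi-rank theorem, $\mathcal K$ is defined by an existential-positive sentence of rank at most $r$. Distributing over disjunctions gives a disjunction of primitive positive sentences, that is, sentences built with $\exists$ and $\wedge$, each of rank at most $r$. Let $\varphi$ be a disjunct that holds in $\mathfrak G$.

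Rename the bound variables of $\varphi$ apart. Remove each equality by substituting the outer of its two variables for the inner one. Neither step raises the rank. Let $\mathfrak B$ be the canonical structure of $\varphi$, whose elements are its variables and whose tuples are its atoms. Then $\mathfrak B\models\varphi$, so $\Lambda(\mathfrak B)$ is unsatisfiable. There is also a homomorphism $f:\mathfrak B\to\mathfrak G$.

Every atom $L_\mu(x_1,\dots,x_m)$ of $\varphi$ has $f(x_i)=v_i$ for all $i$. So the only constants of $\Lambda(\mathfrak B)$ outside $K$ are pairs $(f(x),x)$, and we may identify such a pair with $x$.

Form $\varphi'$ from $\varphi$ by replacing each atom $L_\mu(x_1,\dots,x_m)$ with the literal $\mu$, in which $x_i$ is substituted for $v_i$, and by adding $\mathcal E_K$ as conjuncts. The set of literals of $\varphi'$ is then $\Lambda(\mathfrak B)$.

View $\varphi'$ as an equality-free primitive positive formula over the signature with one symbol for $P$ and one for $\neg P$, for each $P\in\mathbf S$, and with the members of $K$ as free variables. This signature is fixed, and both $|K|$ and the rank are bounded independently of $\mathcal E$. There are only finitely many such formulas up to equivalence and the naming of free variables. Hence there is a number $s$, independent of $\mathcal E$, such that $\varphi'$ is equivalent to a formula of the same kind with at most $s$ atoms.

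Let $Y$ be the set of literals of that formula, with its bound variables regarded as fresh constants. Equivalent conjunctive queries map homomorphically into each other (Chandra and Merlin 1977). So there are maps fixing $K$ that send $\Lambda(\mathfrak B)$ into $Y$ and $Y$ into $\Lambda(\mathfrak B)$.

By Lemma 7(2), the first map shows that $Y$ is unsatisfiable. The second map, followed by $\pi$, sends $Y$ into $\mathcal E$. Its image is unsatisfiable, again by Lemma 7(2), so it equals $\mathcal E$ by minimality. Thus $|\mathcal E|\le|Y|\le s$. ∎

### C.2 Proofs for Section 5.2

**Proof of Proposition 3.** Let $\mathcal R\ne\mathcal R'$ be finite strict partial orders. We first show that $\mathcal R$ remains a strict partial order after flipping some pair on which the two differ. This is the well-gradedness of partial orders (Doignon and Falmagne 1997).

If $\mathcal R\not\subseteq\mathcal R'$, some covering pair of $\mathcal R$ is missing from $\mathcal R'$, and we delete it. Otherwise, choose $(a,b)\in\mathcal R'\setminus\mathcal R$ with as many elements as possible between $a$ and $b$ in $\mathcal R'$. If $(a',a)\in\mathcal R$, then $(a',b)\in\mathcal R'$ encloses more elements, so it lies in $\mathcal R$. The case $(b,b')\in\mathcal R$ is symmetric. Hence $(a,b)$ can be added.

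It follows that a consistent candidate repair is a $\Delta$-repair iff no single change can be undone without losing consistency. This condition is FO.

For hardness, take a graph on $\{1,\dots,n\}$, with $n\ge2$, whose edges $(i,j)$ all satisfy $i<j$. Deciding whether $n$ is reachable from $1$ in such a graph is NL-hard. Let $\alpha=T(n,1)$ and $\mathcal D=\{T(i,j)\mid i<j\}\cup\{\alpha\}$. The pair $(\mathcal D,\alpha)$ is critical. Let $Z$ contain all literals of $\mathcal D$ except $\alpha$, the literals $\neg T(i,i)$, and the facts $T(i,j)$ for edges $(i,j)$ of the graph.

We have $Z\subseteq N(\mathcal D)$. Indeed, each $T(i,j)$ with $i<j$ lies on a simple cycle through $\alpha$. Each literal $\neg T(j,i)$ of $\mathcal D$ with $i<j$ forms a conflict with the simple path from $j$ through $\alpha$ to $i$.

The set $\mathit{Lits}_{\mathcal D}\setminus Z$ is unsatisfiable iff the graph together with $\alpha$ has a cycle, that is, iff $n$ is reachable from $1$. By Lemma 3(2), this holds iff $\mathcal D\setminus\{\alpha\}$ is $X$-optimal for $\succ_Z$. ∎

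**Proof of Proposition 4.** A database satisfies $\mathcal C_{\ne}$ iff:

- (i) $S$ is a disjoint union of directed paths, where an isolated constant counts as a path;
- (ii) on each path, $T$ is the strict order along the path;
- (iii) for distinct paths $\Pi$ and $\Pi'$, the relation $T$ contains all or none of $\Pi\times\Pi'$, and it does not contain both $\Pi\times\Pi'$ and $\Pi'\times\Pi$.

These conditions imply the constraints by inspection. Conversely, the constraints make $T$ asymmetric and irreflexive. Along a simple $S$-path $x_0,\dots,x_m$, they give $T(x_0,x_i)$ for all $i\geq 1$, by induction on $i$. This excludes $S$-cycles, and (i) and (ii) follow. The four equivalence constraints and asymmetry give (iii).

In particular, every simple $S$-cycle is a conflict, so conflicts are unbounded.

Next, a set $L$ of literals without complementary pairs is satisfiable iff:

- its positive $S$-literals form disjoint paths;
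- each of its $T$-literals within one of these paths agrees with the order along the path;
- whenever it has a positive $T$-literal in $\Pi\times\Pi'$, for distinct paths $\Pi$ and $\Pi'$, it has no negative one in $\Pi\times\Pi'$ and no positive one in $\Pi'\times\Pi$.

These conditions are necessary because, in any model, the paths of $L$ are disjoint intervals of the paths of the model. For sufficiency, take exactly the $S$-facts of $L$ and the least $T$ that satisfies (ii), (iii) and the positive $T$-literals of $L$. All three conditions are FO in terms of $L$ and of reachability along its positive $S$-literals.

By the proof of Lemma 2, it suffices to test in FO whether $L_\lambda$ is satisfiable, for a consistent $\mathcal R$ and a changed literal $\lambda$. The set $L_\lambda$ is FO-definable from the arguments of $\lambda$, so only reachability remains to be defined.

Let $S'$ be the set of positive $S$-literals of $L_\lambda$ other than $\lambda$. Then $S'\subseteq\mathcal R$. We claim that, for $x\ne y$, there is an $S'$-path from $x$ to $y$ iff the following holds in $\mathcal R$:

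> $T(x,y)$, and every $z$ with $(z=x\vee T(x,z))\wedge T(z,y)$ has an outgoing $S'$-edge.

Both sides imply $T(x,y)$, so assume it. If $x$ and $y$ lie on the same path of $\mathcal R$, then by (ii) and (iii) the elements $z$ in question are exactly those from $x$ up to the predecessor of $y$. The claim follows in this case. If they lie on different paths, the last element of the path of $x$ is such a $z$ and has no outgoing edge, so both sides fail.

Finally, if $\lambda=S(a,b)$, then $y$ is reachable from $x$ in $L_\lambda$ iff $S'$ leads from $x$ to $y$, or from $x$ to $a$ and from $b$ to $y$. Otherwise, reachability in $L_\lambda$ is reachability along $S'$. Thus P-repair checking for $\mathcal C_{\ne}$ is FO. ∎
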